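# Threshold Ballot Polling Audits Remain Risk-Limiting Without Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

The Minerva and Athena ballot polling audits of Zagórski, McClearn, Morin, McBurnett and Vora are designed for ballots drawn with replacement. Like BRAVO, each comes down to a table giving the number of winner ballots needed to stop at each sample size. We ask whether the same table may be used when ballots are not put back, and show that it may. For every risk limit $\alpha\le 1/2$, every table that is risk-limiting with replacement is risk-limiting without replacement, for any number of ballots and any predetermined round schedule. The constant $1/2$ is exact: above it, the risk of Minerva itself can be arbitrarily close to $1$.

In the same range of $\alpha$, we show that a table calibrated for a tie among $M$ ballots is risk-limiting for every smaller election. This gives a finite-population version of Minerva that needs only an upper bound on the number of ballots, and no maximization over the number of invalid ones. The comparison with sampling with replacement extends to contests won by exceeding a vote share $\theta$. We find the largest permissible risk limit for all $\theta\ge1/2$ and all rational $\theta\le1/4$.

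## 1 Introduction

A ballot polling audit draws random ballots until they give strong evidence for the announced winner. BRAVO [2] tests a likelihood ratio after each draw. Minerva and Athena [1] test a ratio of tail probabilities after each round, and need substantially smaller first rounds. In all three, the test amounts to comparing the number of winner ballots with a threshold $k_{min}$ that can be tabulated in advance.

These tables are computed for sampling with replacement. In close contests the two ways of sampling are far apart. For New Hampshire in 2016, the Athena first round in [1] has 475,357 draws but only 351,311 distinct ballots.

### 1.1 Problem

Suppose that officials take a table computed for sampling with replacement and apply it to a sample drawn without replacement. Does the risk limit still hold?

Sampling without replacement has smaller variance, which suggests that it does. But in a tied election, a sample that favors the loser leaves behind ballots that favor the winner. An audit that has not yet stopped is therefore pushed toward stopping, and its later rounds can become riskier. The proof in [1] bounds the risk of each round separately, so it does not carry over. We have not found this question treated for audits with more than one round.

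### 1.2 Our Contributions

1. **Replacement is unnecessary.** For $\alpha\le1/2$, any table with risk at most $\alpha$ with replacement has risk at most $\alpha$ without it (Theorem 2). This covers Minerva, Athena and BRAVO with no change to their thresholds.

2. **The largest election is the worst case.** For $\alpha\le1/2$, a table with risk at most $\alpha$ for a tie among $M$ ballots has risk at most $\alpha$ for every wrong outcome among $N\le M$ ballots (Theorem 2). We use this to give Minerva a finite-population correction that remains valid when the number of irrelevant ballots is unknown (Corollary 1).

3. **Other winning shares.** If the winner must exceed a share $\theta$, the first result holds for $\alpha\le1/2$ when $\theta\ge1/2$, and for $\alpha\le\min(\theta,1/4)$ otherwise (Theorem 3).

4. **Sharpness.** The bounds $1/2$ and $\theta$ cannot be raised. For monotone stopping rules that are not given by a table, the result fails even at small $\alpha$ (Theorem 4).

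The positive results rest on a reduction from any number of rounds to one round (Theorem 1).

### 1.3 Organization

Section 2 sets up the model and reviews earlier work. Sections 3 and 4 use small examples to show the difficulty and the idea of the solution. Section 5 gives a recursion for the risk, and Section 6 defines finite-population Minerva. Section 7 states the theorems, Section 8 gives numerical illustrations, and Section 9 lists what remains open. The Appendix contains all proofs.

## 2 The Model

We first consider $N$ ballots, of which $W$ are for the announced winner and the rest for the announced loser. In a plurality contest the announced outcome is wrong if $W\le N/2$. Other candidates and invalid ballots are treated in Corollary 1.

Let $K_n$ be the number of winner ballots among the first $n$ draws. We write $\Pr_{N,W}$ for sampling without replacement, and $\Pr_\theta$ for sampling with replacement when the winner's share is $\theta$. We call either a *sampling law*. Throughout, $0<\alpha<1$ and $0<\theta<1$.

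### 2.1 Threshold audits

For real $t$, let
$$s_t(k)=\min\{1,\max\{0,\,k+1-t\}\}.$$
If $t$ is an integer, $s_t$ is the indicator of $k\ge t$. A non-integer $t$ adds a coin toss at the single value $k=\lfloor t\rfloor$.

**Definition 1 (Threshold audit).** A *threshold audit* is given by a fixed table $t_1,t_2,\dots$ with $0\le t_n\le n+1$. If it has not stopped before draw $n$, it stops there and outputs *Correct* with probability $s_{t_n}(K_n)$.

Setting $t_n=n+1$ means that no decision is taken at draw $n$, so every predetermined round schedule is covered. We write $R_\theta$ and $R_{N,W}$ for the probability of ever stopping under $\Pr_\theta$ and $\Pr_{N,W}$, and $R_Q$ for a general sampling law $Q$. Officials may abandon the audit for a full hand count at any time, which can only lower the risk.

**Definition 2 (One-round audit).** The *one-round audit* of size $m\ge0$ and threshold $t\in[0,m+1]$ draws $m$ ballots and stops with probability $s_t(K_m)$. It takes no other decision.

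Minerva and Athena with a predetermined schedule are threshold audits [1, Theorems 1 and 2] and satisfy $R_{1/2}\le\alpha$ [1, Theorems 3 and 4]. The same is true of BRAVO, whether tested after every draw or at the end of each round. Selection-ordered BRAVO stops only if ballot-by-ballot BRAVO does.

### 2.2 Related Work

*Audits designed for sampling without replacement.* Lai [11] studies sequential tests for hypergeometric populations. The martingale methods SHANGRLA, RiLACS and ALPHA [7, 8, 9], and the refinement of Fischer and Ramdas [10], handle sampling without replacement by changing the statistic. They do not address tables such as Minerva's. SUITE [6] treats the number of irrelevant ballots as a nuisance parameter and maximizes over it. Providence [3] modifies Minerva to allow data-dependent round sizes, with replacement.

*Numerical calibration.* Huang et al. [5] compute risks without replacement for particular election sizes with no invalid ballots, including the risks of some statistics designed for sampling with replacement. Rivest's ClipAudit [4] is calibrated by simulating a tie, and its user is told to round the number of ballots up to a tabulated value. Theorem 2 shows that such rounding is safe, for every threshold audit.

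*Comparisons of the two sampling schemes.* Hoeffding [13] compares expectations of convex functions of the sample sum, and Serfling [14] sharpens the resulting exponential bounds. Neither compares exact stopping probabilities. The closest result is Uhlmann's [12]: a hypergeometric upper tail is at most the binomial one when the cutoff is far enough above the mean. It concerns a single round.

*What general tools give.* Monotonicity alone gives $R_{N,N/2}\le2R_{1/2}$, by the standard argument of conditioning on $K_N$. For an integer table, the sequences that never stop are the independent sets of a matroid. The ultra-log-concavity theorem [15, 16] then gives $R_{N,N/2}\le1-\sqrt{1-2\alpha}$, by pairing the tallies $w$ and $N-w$. This is about $0.1056$ for $\alpha=0.1$, and it always exceeds $\alpha$.

*Borrowed ideas.* For Brownian motion and the Brownian bridge, the analogue of our first result follows from Ehrhard's inequality [17], because the paths below a boundary form a convex set. That suggested both the constant $1/2$ and the form of Theorem 1, although it gives no bound for a finite election. Our counting of sign changes follows the method of total positivity [18]. We use one outside inequality.

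**Fact 1 (Greenberg and Mohri [19]).** If $n\theta>1$, then $\Pr_\theta[K_n\ge n\theta]>1/4$.

## 3 The Problem

Two examples show why the rounds cannot be treated separately.

**Example 1 (A round can become riskier).** Take rounds ending at draws $2,4,6$, with thresholds $2,3,4$. With replacement, the three rounds have risks $\frac14,\frac18,\frac5{64}$. For a tie among ten ballots drawn without replacement, they have risks $\frac29,\frac5{42},\frac5{63}$. The third round is riskier than before.

**Example 2 (The whole audit can become riskier).** Take rounds ending at draws $1,3$, with thresholds $1,2$. In a tie, each of the events $K_1\ge1$ and $K_3\ge2$ has probability $1/2$ under either kind of sampling. Their union has probability $\frac58$ with replacement, but $\frac{23}{36}>\frac58$ for ten ballots without replacement.

A proof must therefore use the fact that the *total* risk is small.

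## 4 An Introduction to the Reduction

Consider the stopping probability $R_{N,w}$ as a function of the true tally $w$. We look for a one-round audit that agrees with the given audit at the tie and stops no more often at any other tally.

**Example 3.** Take the audit of Example 1 with $N=6$. Compare it with the audit that draws four ballots, stops if $K_4\ge3$, and stops with probability $1/6$ if $K_4=2$.

| $w$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| Three rounds | 0 | 0 | 1/15 | 3/10 | 1 | 1 | 1 |
| One round | 0 | 0 | 1/15 | 3/10 | 2/3 | 1 | 1 |

Six draws with replacement can be simulated by choosing a binomial tally $w$ and revealing six ballots with that tally in random order. The risks with replacement are therefore the binomial averages of the rows, $29/64$ and $3/8$. The desired inequality splits as
$$\tfrac3{10}\le\tfrac38\le\tfrac{29}{64}.$$
The first step concerns only one round. The second holds because one row lies below the other.

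In general we need a mixture of two one-round audits, of consecutive sizes.

## 5 Computing Risks for Multiple-Round Audits

The *profile* of a threshold audit at size $n$ is the function $F_n(k)=R_{n,k}$ on $\{0,\dots,n\}$. For a function $f$ on $\{0,\dots,n\}$, define $Uf$ on $\{0,\dots,n+1\}$ by
$$Uf(k)=\frac{k}{n+1}f(k-1)+\frac{n+1-k}{n+1}f(k),$$
omitting terms with coefficient zero.

**Lemma 1.**
1. For any sampling law $Q$ that allows enough draws, $E_Qf(K_n)=E_QUf(K_{n+1})$, and the probability of stopping within $n$ draws is $E_QF_n(K_n)$.
2. $F_0=0$, and $F_n=1-(1-UF_{n-1})(1-s_{t_n})$.
3. $F_n$ is nondecreasing, and $F_n(k)\le F_{n+1}(k+1)$.

The recursion is the truncation and convolution procedure of [1], conditioned on the current tally. In this form it does not depend on the hypothesis. The one-round audit of size $m\le N$ and threshold $t$ has profile $U^{N-m}s_t$ at size $N$.

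## 6 The Finite-Population Minerva Audit

**Definition 3 ($M$-Minerva).** Let $M$ be an even upper bound on the number of ballots. Choose an integer $V$ with $M/2<V\le M$, for example $\lceil pM\rceil$, where $p$ is the announced winner's share. Given rounds ending at $n_1<n_2<\dots\le M$, define $k_{min,j}$ recursively as the least $k\in\{0,\dots,n_j+1\}$ such that
$$\Pr\nolimits_{M,M/2}[K_{n_j}\ge k,\ \text{no earlier stop}]\le\alpha\Pr\nolimits_{M,V}[K_{n_j}\ge k,\ \text{no earlier stop}].$$
The audit stops in round $j$ if $K_{n_j}\ge k_{min,j}$.

Summing over rounds, as in [1], gives $R_{M,M/2}\le\alpha$. This is not yet a risk limit for a real contest, because the number of ballots cast for the two candidates is unknown and is usually less than $M$. Theorem 2 closes that gap.

## 7 Risk-Limiting Properties Without Replacement

### 7.1 An outline of the proofs

Subtract the profile of a one-round audit from that of a threshold audit. The recursion in Lemma 1 can never make this difference negative, then positive, then negative again.

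Now hold the one-round audit's stopping probability at the tally $W$ fixed, and increase its size from $0$ to $N$, interpolating between sizes. At the start, its profile can exceed the given one only to the left of $W$. At the end, it can do so only to the right. It can never do both, so at some point it does neither. This proves Theorem 1.

It remains to compare the two kinds of sampling for one round. For a tie, we do this one draw at a time. For a supermajority, we compare the two sides of the profile by counting the roots of a polynomial.

### 7.2 One round suffices

**Theorem 1.**
1. Let $F_N$ be the profile of a threshold audit, and let $0<y<F_N(W)$. There are two one-round audits, of consecutive sizes at most $N$ and each with $R_{N,W}=y$, such that a convex combination of their profiles is at most $F_N$ everywhere.
2. Let $Q$ be a sampling law that allows at least $N$ draws. If the implication
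$$R_Q\le\alpha\ \Longrightarrow\ R_{N,W}\le\alpha$$
holds for all one-round audits of size at most $N$, then it holds for all threshold audits.

### 7.3 Plurality contests

**Theorem 2.** Let $\alpha\le1/2$. Every threshold audit has the following properties.
1. If $R_{1/2}\le\alpha$, then $R_{N,W}\le\alpha$ for all $N$ and all $W\le N/2$.
2. If $M$ is even and $R_{M,M/2}\le\alpha$, then $R_{N,W}\le\alpha$ for all $N\le M$ and all $W\le N/2$.

A real contest is audited by testing each pair of an announced winner and an announced loser, and stopping when all pairs have passed. Each pair uses only its *relevant* ballots, those with a vote for exactly one of the two. Its table is computed from the numbers of relevant ballots in the rounds, skipping rounds that have none.

**Corollary 1.** Let $\alpha\le1/2$, and draw ballots without replacement on a predetermined round schedule. Then Minerva, Athena, BRAVO and $M$-Minerva all have risk limit $\alpha$, for any number of candidates and any number of invalid ballots.

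### 7.4 Other winning shares

Suppose the outcome is wrong when $W\le\theta N$, as with a supermajority or a qualifying threshold. Put
$$\alpha^*(\theta)=\begin{cases}1/2,&\theta\ge1/2,\\ \min(\theta,1/4),&\theta<1/2.\end{cases}$$

**Theorem 3.** Let $\alpha\le\alpha^*(\theta)$. A threshold audit with $R_\theta\le\alpha$ has $R_{N,W}\le\alpha$ for all $N$ and all $W\le\theta N$.

### 7.5 Sharpness

Let $\Phi$ be the standard normal distribution function. Call a stopping rule *monotone* if changing a loser ballot to a winner ballot never prevents it from stopping.

**Theorem 4.**
1. Fix $\alpha>1/2$ and an announced share $p\in(1/2,1)$. Let $N\to\infty$ through even values, with $n_1/N\to\gamma\in(0,1)$. Under $\Pr_{N,N/2}$, the first-round risk of Minerva tends to
$$\Phi\!\left(\frac{\Phi^{-1}(\alpha)}{\sqrt{1-\gamma}}\right).$$
This exceeds $\alpha$, and tends to $1$ as $\gamma\to1$.
2. In Theorem 3, $\alpha^*(\theta)$ cannot be replaced by a number greater than $1/2$. For rational $\theta$, it cannot be replaced by a number greater than $\theta$.
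3. There are monotone stopping rules with $R_{1/2}$ arbitrarily small and $R_{N,N/2}/R_{1/2}$ arbitrarily close to $2$.

## 8 Numerical Results

The table gives the exact risks, in a tie, of the audits of Section 3.

| | $N=6$ | $N=8$ | $N=10$ | With replacement |
|---|---|---|---|---|
| Example 1 | 3/10 = 0.300 | 2/5 = 0.400 | 53/126 ≈ 0.421 | 29/64 ≈ 0.453 |
| Example 2 | 13/20 = 0.650 | 9/14 ≈ 0.643 | 23/36 ≈ 0.639 | 5/8 = 0.625 |

The first row lies below $1/2$ and increases, as Theorem 2 requires. The second lies above $1/2$ and decreases.

A normal approximation indicates what $M$-Minerva can save. A first round of $n$ draws with replacement corresponds to about $n/(1+n/M)$ draws without. For New Hampshire in 2016, with $M\approx744{,}000$, this is about 290,000 ballots, compared with the 351,311 distinct ballots in [1]. This figure is only an estimate, and it neglects the effect of votes for other candidates.

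## 9 Conclusion

In plurality and supermajority contests, at any risk limit up to $1/2$, a table computed with replacement can be used unchanged without replacement. In plurality contests, a table computed for an upper bound on the number of ballots is also safe.

Two questions remain open. For rational $\theta$ between $1/4$ and $1/2$, we have shown only that the best constant in Theorem 3 lies between $1/4$ and $\theta$. Our results also do not cover thresholds or round sizes that depend on earlier tallies, as in Providence.

## Appendix A. Proofs

### A.1 Preliminaries

**Proof of Lemma 1.** Under any sampling law, given $K_n=k$, the first $n$ draws are a uniformly random arrangement of $k$ winner ballots and $n-k$ loser ballots. This gives part 1.

In particular, the last of these draws is a winner ballot with probability $k/n$. So the conditional probability of stopping before draw $n$ is $UF_{n-1}(k)$, which gives part 2.

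If $f$ is nondecreasing, then $Uf(k)\le f(k)\le Uf(k+1)$. Part 3 follows from this and part 2 by induction. ∎

Say that $f$ has a *bump* if there are $i<j<l$ with $f(i)<0$, $f(j)>0$ and $f(l)<0$.

**Lemma 2.**
1. If $f$ has no bump, neither does $Uf$.
2. Let $f,h$ take values in $[0,1]$, and let $f'=1-(1-f)(1-s_t)$. If $f-h$ has no bump, neither does $f'-h$.

*Proof.* Suppose $Uf$ has a bump at $i<j<l$. Then $f$ is negative at some $i'\in\{i-1,i\}$, positive at some $j'\in\{j-1,j\}$, and negative at some $l'\in\{l-1,l\}$. We have $i'\le j'\le l'$, and the signs make both inequalities strict. So $f$ has a bump.

Suppose $f'-h$ has a bump at $i<j<l$. Then $f'(l)<1$, so $l\le\lfloor t\rfloor$. Hence $f'=f$ at $i$ and $j$. Since $f(l)\le f'(l)$, the same points form a bump of $f-h$. ∎

Fix a sampling law $Q$ and $y\in(0,1)$. The function $t\mapsto E_Qs_t(K_m)$ falls continuously from $1$ to $0$ on $[0,m+1]$, with slope $-Q[K_m=\lfloor t\rfloor]$ between integers. The support of $K_m$ is an interval of integers, so this function equals $y$ at exactly one point $\tau_m$. We write $g_m$ for $s_{\tau_m}$, regarded as a function on $\{0,\dots,m\}$.

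**Lemma 3.** Suppose $Q$ allows $m+1$ draws. Let $c=\lfloor\tau_m\rfloor\in\{0,\dots,m\}$, and for $h$ on $\{0,\dots,m+1\}$ put
$$\Lambda(h)=\frac{h(c)}{m+1-c}+\frac{1-h(c+1)}{c+1}.$$
1. Both $Ug_m$ and $g_{m+1}$ equal $0$ below $c$ and $1$ above $c+1$.
2. For every $f:\{0,\dots,m\}\to[0,1]$,
$$\Lambda(g_{m+1})\le\Lambda(Ug_m)=\frac1{m+1}\le\Lambda(Uf).$$

*Proof.* From the definition of $U$,
$$Uf(c)\ge\frac{m+1-c}{m+1}f(c),\qquad 1-Uf(c+1)\ge\frac{c+1}{m+1}\,(1-f(c)).$$
So $\Lambda(Uf)\ge1/(m+1)$. The function $g_m$ is $0$ below $c$ and $1$ above $c$. Hence both inequalities are equalities for $f=g_m$, and part 1 holds for $Ug_m$.

For an integer $k\in[0,m+1]$, direct calculation gives $Us_k=s_{k+k/(m+1)}$. Since $s_{c+1}\le g_m\le s_c$, Lemma 1(1) and the uniqueness of $\tau_{m+1}$ give
$$c+\frac c{m+1}\le\tau_{m+1}\le c+1+\frac{c+1}{m+1}.$$
This proves part 1 for $g_{m+1}$.

If $\tau_{m+1}\le c+1$, then $g_{m+1}(c+1)=1$ and $g_{m+1}(c)\le\frac{m+1-c}{m+1}$. Otherwise $g_{m+1}(c)=0$ and $1-g_{m+1}(c+1)\le\frac{c+1}{m+1}$. In both cases $\Lambda(g_{m+1})\le1/(m+1)$. ∎

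### A.2 Proof of the reduction to one round

**Proof of Theorem 1.** *Part 1.* Define $g_0,\dots,g_N$ using $Q=\Pr_{N,W}$ and the given $y$. For $x=m+\lambda$, with integer $0\le m<N$ and $0\le\lambda\le1$, put
$$h=(1-\lambda)Ug_m+\lambda g_{m+1},\qquad G_x=U^{N-m-1}h.$$
Then $G_x$ is a convex combination of the required kind. It depends continuously on $x\in[0,N]$, and $G_x(W)=y$.

We claim that $F_N-G_x$ has no bump. Suppose that $UF_m-h$ is negative at $i$ and positive at some $j>i$. Then $h(i)>0$ and $h(j)<1$, so $i=c$ and $j=c+1$ by Lemma 3(1). It follows that $\Lambda(UF_m)<\Lambda(h)$. Since $\Lambda$ is affine, this contradicts Lemma 3(2). In particular, $UF_m-h$ has no bump. Applying the two parts of Lemma 2 alternately, along the recursion in Lemma 1(2), proves the claim.

Let $I_-$ be the set of $x$ for which $G_x(w)>F_N(w)$ at some $w<W$. Define $I_+$ in the same way with $w>W$. Both sets are open in $[0,N]$. They are disjoint by the claim, because $F_N(W)>G_x(W)$.

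The function $G_0$ is the constant $y$, and $F_N$ is nondecreasing, so $0\notin I_+$. The function $G_N=g_N$ takes the value $y<1$ at $W$, so it vanishes below $W$, and $N\notin I_-$.

If the two sets covered $[0,N]$, both would therefore be nonempty, contradicting connectedness. So some $x$ lies in neither set, and then $G_x\le F_N$.

*Part 2.* Suppose a threshold audit has $R_{N,W}>\alpha$. Apply part 1 with $\alpha<y<R_{N,W}$. By the hypothesis, both one-round audits have $R_Q>\alpha$. Hence the threshold audit has
$$R_Q\ge E_QF_N(K_N)\ge E_QG_x(K_N)>\alpha.\qquad∎$$

### A.3 Proofs for plurality contests

**Lemma 4.** Let $\theta=W/N\in(0,1)$. Let $Q$ be either $\Pr_\theta$, or $\Pr_{M,\theta M}$ with $M\ge N$ and $\theta M$ an integer. Suppose that $Q[K_m\ge m\theta]\ge\alpha$ for all $0\le m<N$. Then every one-round audit of size at most $N$ with $R_Q\le\alpha$ has $R_{N,W}\le\alpha$.

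*Proof.* Define $\tau_m$ and $g_m$ using $Q$ and $y=\alpha$. An audit of size $m$ with $R_Q\le\alpha$ has threshold at least $\tau_m$. Since $g_0=\alpha$, it suffices to show that $E_{N,W}\,g_m(K_m)$ is nonincreasing in $m$.

Fix $m<N$, and let $c=\lfloor\tau_m\rfloor$. The hypothesis gives $\tau_m\ge\lceil m\theta\rceil$, so $c\ge m\theta$. In particular,
$$m-c\le m(1-\theta)<N-W.\tag{1}$$

Let $q$ and $r$ be the mass functions of $K_{m+1}$ under $Q$ and $\Pr_{N,W}$. The uniqueness of $\tau_m$ gives $Q[K_m=c]>0$. By (1), a loser ballot can still be drawn from that state, so $q(c)>0$.

Put $e=g_{m+1}-Ug_m$. By Lemma 3, $e$ vanishes outside $\{c,c+1\}$, and
$$\frac{e(c)}{m+1-c}\le\frac{e(c+1)}{c+1}.$$
By Lemma 1(1), $q(c)e(c)+q(c+1)e(c+1)=0$. These two relations force $e(c+1)\ge0$, and
$$E_{N,W}\,e(K_{m+1})=e(c+1)\left(r(c+1)-r(c)\frac{q(c+1)}{q(c)}\right).$$

We must show that the bracket is at most $0$. This is clear if $r(c+1)=0$. Otherwise $r(c)>0$ by (1), and $r(c+1)/r(c)$ is the value at $x=N$ of
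$$\frac{m+1-c}{c+1}\cdot\frac{\theta x-c}{(1-\theta)x-(m-c)}.$$
The ratio $q(c+1)/q(c)$ is the value at $x=M$, or the limit as $x\to\infty$. For $x\ge N$, the derivative in $x$ has the sign of $c-m\theta\ge0$. Hence $r(c+1)/r(c)\le q(c+1)/q(c)$, as required. ∎

**Proof of Theorem 2.** By Lemma 1(3), $R_{N,W}\le R_{N',N'/2}$, where $N'=2\lceil N/2\rceil$. In part 2, $N'\le M$ because $M$ is even. So we may assume that $W=N/2$.

Take $Q=\Pr_{1/2}$ for part 1 and $Q=\Pr_{M,M/2}$ for part 2. By symmetry, $Q[K_m\ge m/2]\ge1/2\ge\alpha$. Apply Lemma 4 and then Theorem 1(2). ∎

**Proof of Corollary 1.** If the outcome is wrong, some pair has $N$ relevant ballots, of which $W\le N/2$ are for the announced winner. The audit can stop only if this pair passes.

Regard the sample as an initial segment of a random permutation of all ballots, and condition on the positions of this pair's relevant ballots. This fixes the pair's round schedule and hence its table. The table satisfies $R_{1/2}\le\alpha$, or $R_{M,M/2}\le\alpha$ with $M\ge N$. The relevant ballots are still in uniformly random order, so by Theorem 2 the pair passes with conditional probability at most $\alpha$. ∎

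### A.4 Proofs for other winning shares

In the next two lemmas, $N/2\le W<N$, $L=N-W$ and $\theta=W/N$.

**Lemma 5.** Let $1<t<m\le N$, with $t$ not an integer. Let $\varphi=U^{N-m}s_t$, extended by $0$ below $0$ and by $1$ above $N$. Suppose $0<\varphi(W)\le1/2$. Then $\psi(j)=\varphi(W)-\varphi(W-j)$ is concave for $j\ge0$, and
$$\varphi(W+j)-\varphi(W)\ge\psi(j)\qquad\text{for all }j\ge0.$$

*Proof.* **Step 1: the increments of $\varphi$.** Write $s_t=us_c+(1-u)s_{c+1}$, with $c=\lfloor t\rfloor$ and $0<u<1$. Label the ballots $1,\dots,N$, with the winner ballots labelled $1,\dots,w$. Then $K_m\ge c$ exactly when the $c$-th smallest sampled label is at most $w$. Thus $\pi(w)=\varphi(w)-\varphi(w-1)$ satisfies
$$\binom Nm\pi(w)=u\binom{w-1}{c-1}\binom{N-w}{m-c}+(1-u)\binom{w-1}{c}\binom{N-w}{m-c-1}$$
for $1\le w\le N$.

Put $a=c-1$ and $b=m-c-1$. The support of $\pi$ is $a+1\le w\le N-b$, and there
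$$\binom Nm\pi(w)=\binom{w-1}{a}\binom{N-w}{b}\,\ell(w),\qquad \ell(w)=u\,\frac{N-b-w}{b+1}+(1-u)\,\frac{w-a-1}{a+1}.\tag{2}$$
The affine function $\ell$ is positive on the real interval $[a+1,N-b]$. So on its support $\pi$ is a product of positive affine functions, and is log-concave.

Put $A=W-a$ and $B=L-b$. These count the support points to the left and to the right of $W+\frac12$. Both are at least $1$, since $0<\varphi(W)<1$.

**Step 2: counting roots.** Consider the roots of the polynomial in (2), and their distances from $W+\frac12$.

- The first factor has roots on the left, at the half-integer distances in $(A,W)$.
- The second factor has roots on the right, at the half-integer distances in $(B,L)$.
- The factor $\ell$ has at most one root. It is either on the left at a distance greater than $A-\frac12$, or on the right at a distance greater than $B-\frac12$.

Let $D(x)$ be the number of left roots at distance at most $x$, minus the number of right roots at distance at most $x$. We claim that
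$$D(x)>0\ \Longrightarrow\ D(x')\ge0\ \text{ for all }x'>x.\tag{3}$$
Indeed, $D(x)>0$ implies $x>A-\frac12$. Beyond that distance, each root of the second factor is cancelled by a root of the first at the same distance, because $L\le W$. Only the root of $\ell$ can lower $D$, and it does so by at most one.

For $1\le j\le\min(A,B)$, put $v_j=j-\frac12$. This is smaller than every root distance. A left root at distance $\rho$ contributes the factor $(\rho+v_j)/(\rho-v_j)$ to $\pi(W+j)/\pi(W+1-j)$, and a right root contributes the reciprocal. Therefore
$$\log\frac{\pi(W+j)}{\pi(W+1-j)}=2v_j\int_{v_j}^\infty\frac{D(x)}{x^2-v_j^2}\,dx.\tag{4}$$

**Step 3: comparing the two sides.** Let $d_j=\pi(W+j)-\pi(W+1-j)$ for $j\ge1$. We need to show that the partial sums
$$T_j=d_1+\dots+d_j=\varphi(W+j)+\varphi(W-j)-2\varphi(W)$$
are nonnegative.

Suppose first that $A<B$. Then $A<W$, so there is a left root at distance $A+\frac12$, and all right roots are farther away. By (3), $D\ge0$ everywhere. So $d_j\ge0$ for $j\le A$ by (4). For $j>A$ we have $\pi(W+1-j)=0$, so again $d_j\ge0$.

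Now suppose that $A\ge B$, and that $d_j>0$ for some $j$. Then $j\le B$, so (4) applies and $D$ is positive somewhere. Let $x_0$ be the first point where it is positive. By (3), $D\le0$ before $x_0$ and $D\ge0$ after it.

For $i<j$, the function $\kappa(x)=(x^2-v_j^2)/(x^2-v_i^2)$ is positive and increasing on $x>v_j$, and $D$ vanishes outside that range. Hence
$$\int\frac{D(x)}{x^2-v_i^2}\,dx=\int\frac{\kappa(x)D(x)}{x^2-v_j^2}\,dx\ge\kappa(x_0)\int\frac{D(x)}{x^2-v_j^2}\,dx>0,$$
so $d_i>0$. Thus, when $A\ge B$, the positive $d_j$ form an initial segment, possibly empty. The sums $T_j$ first rise and then fall to their final value $1-2\varphi(W)\ge0$. So $T_j\ge0$ in this case too.

Finally, $T_1\ge0$ says that $\pi(W+1)\ge\pi(W)$. By log-concavity, $\pi$ is nondecreasing up to $W+1$. This makes $\psi$ concave. ∎

The case $m=N$ of the next lemma contains the non-strict form of Simmons's inequality [20].

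**Lemma 6.** Let $\alpha\le1/2$. Every one-round audit of size $m\le N$ with $R_\theta\le\alpha$ has $R_{N,W}\le\alpha$.

*Proof.* It suffices to prove that
$$0<R_{N,W}\le\tfrac12\ \Longrightarrow\ R_\theta\ge R_{N,W}.\tag{5}$$
Indeed, if $R_{N,W}>\alpha$, raise the threshold until $R_{N,W}=\alpha$. This strictly lowers $R_\theta$, and by (5) leaves it at least $\alpha$.

The case $m=0$ is trivial. For $m\ge1$ we have $\Pr_{N,W}[K_m\ge1]\ge\theta\ge1/2$, so the hypothesis of (5) forces $t\ge1$. If $t\ge m$, the audit can stop only when $K_m=m$, and (5) follows from $\Pr_{N,W}[K_m=m]\le\theta^m$. In the remaining case, by continuity from the right in $t$, we may assume that Lemma 5 applies.

Let $P$ be the binomial mass function with parameters $N$ and $\theta$. Put $\Delta_j=P(W+j)-P(W-j)$. Lemmas 1 and 5 give
$$R_\theta-R_{N,W}=\sum_wP(w)\bigl(\varphi(w)-\varphi(W)\bigr)\ge\sum_{j\ge1}\psi(j)\Delta_j.$$

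The ratios $\rho_j=P(W+j)/P(W-j)$ satisfy $\rho_0=1$ and
$$\frac{\rho_j}{\rho_{j-1}}=\frac{1+1/L-j(j-1)/L^2}{1+1/W-j(j-1)/W^2}\qquad(1\le j\le L).$$
The numerator minus the denominator is
$$\Bigl(\frac1L-\frac1W\Bigr)\Bigl(1-j(j-1)\Bigl(\frac1L+\frac1W\Bigr)\Bigr),$$
which is nonincreasing in $j$. So once $\rho_j$ is below $1$, it stays below $1$. Also $\Delta_j\le0$ for $j>L$. Hence there is $j_0\ge1$ with $\Delta_j\ge0$ for $j<j_0$ and $\Delta_j\le0$ for $j\ge j_0$.

The mean of $P$ is $W$, so $\sum_jj\Delta_j=0$. Since $\psi$ is concave and $\psi(0)=0$, the ratio $\psi(j)/j$ is nonincreasing. Therefore
$$\sum_{j\ge1}\psi(j)\Delta_j=\sum_{j\ge1}\left(\frac{\psi(j)}j-\frac{\psi(j_0)}{j_0}\right)j\Delta_j\ge0.\qquad∎$$

**Proof of Theorem 3.** Here $\theta$ is again the required winning share. Put $\theta'=W/N\le\theta$. By Lemma 1, $R_\theta$ is nondecreasing in $\theta$, and $R_{N,0}=F_N(0)\le R_\theta$. So we may assume that $W>0$.

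*Case $\theta\ge1/2$.* If $\theta'\le1/2$, apply Theorem 2, since $R_{1/2}\le\alpha$. Otherwise $R_{\theta'}\le\alpha$, and we apply Lemma 6 and Theorem 1(2) with $Q=\Pr_{\theta'}$.

*Case $\theta<1/2$.* By Theorem 1(2) with $Q=\Pr_\theta$, it suffices to treat a one-round audit of size $1\le m\le N$. Let $c=\lfloor t\rfloor$. The function $s_t(k)-k/m$ is nonpositive for $k<c$ and nonnegative for $k>c$. The likelihood ratio
$$\beta(k)=\Bigl(\frac{\theta'}\theta\Bigr)^k\Bigl(\frac{1-\theta'}{1-\theta}\Bigr)^{m-k}$$
is nonincreasing in $k$. Hence
$$R_{\theta'}-\theta'=E_\theta\bigl[\beta(K_m)\,(s_t(K_m)-K_m/m)\bigr]\le\beta(c)\,(R_\theta-\theta)\le0.$$
Thus $R_{\theta'}\le\alpha'$, where $\alpha'=\min(\alpha,\theta')\le\min(\theta',1/4)$.

The probability $\Pr_{\theta'}[K_i\ge i\theta']$ equals $1$ if $i=0$. It is at least $\theta'$ if $0<i\theta'\le1$, and it exceeds $1/4$ otherwise, by Fact 1. Lemma 4 now gives $R_{N,W}\le\alpha'\le\alpha$. ∎

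### A.5 Proof of sharpness

We use the binomial and hypergeometric central limit theorems. In particular, if $W=\lfloor\theta N\rfloor$ and $n/N\to\gamma\in(0,1)$, then under $\Pr_{N,W}$ the variable $(K_n-n\theta)/\sqrt{n\theta(1-\theta)}$ is asymptotically normal with mean $0$ and variance $1-\gamma$. So for fixed $z$, the event
$$\mathcal E_z=\bigl\{K_n\ge n\theta-z\sqrt{n\theta(1-\theta)}\bigr\}$$
has limiting probability $\Phi(z)$ with replacement, and $\Phi(z/\sqrt{1-\gamma})$ without.

**Proof of Theorem 4.** *Part 1.* Write $n=n_1$. Minerva stops in its first round at tally $k$ when
$$\Pr\nolimits_p[K_n\ge k]\,/\Pr\nolimits_{1/2}[K_n\ge k]\ge1/\alpha.$$
This ratio is increasing in $k$ [1, Theorem 1]. At $k=\lceil n/2-z\sqrt n/2\rceil$, it tends to $1/\Phi(z)$. Hence
$$k_{min,1}=n/2-\bigl(\Phi^{-1}(\alpha)+o(1)\bigr)\sqrt n/2,$$
which gives the stated limit. The remaining claims follow from $\Phi^{-1}(\alpha)>0$.

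*Part 2.* Stop on $\mathcal E_z$, with $z>0$ small and $n$ large. Then $R_{N,W}>R_\theta$, while $R_\theta$ is as close to $1/2$ as we wish. Taking $\alpha=R_\theta$ proves the first claim.

For $\theta=W/N$, draw two ballots. Stop if $K_2=2$, and with probability $u>1/2$ if $K_2=1$. Then
$$R_\theta=\theta^2+2u\theta(1-\theta),\qquad R_{N,W}=R_\theta+\frac{(2u-1)\theta(1-\theta)}{N-1}>R_\theta.$$
As $u\downarrow1/2$, $R_\theta$ tends to $\theta$, which proves the second claim.

*Part 3.* Take $\theta=1/2$ and a fixed integer $d$. Stop at draw $n$ if $\mathcal E_z$ holds and the first $d$ ballots were all for the winner. This rule is monotone. Conditioning on $d$ draws does not change the normal limits, so
$$R_{1/2}\to2^{-d}\,\Phi(z),\qquad R_{N,N/2}\to2^{-d}\,\Phi\bigl(z/\sqrt{1-\gamma}\bigr).$$
Choose $d$ large, $z>0$ small, and then $\gamma$ close to $1$. ∎
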